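# Inventory Control with Rolling Capacities: Sharp Guarantees for Base-Stock Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage inventory problems in which the orders placed in overlapping windows of time are constrained. The state of such a problem includes the recent order history, and we determine how much is lost by a base-stock rule, whose target ignores that history. For arbitrary upper and lower limits on intervals of time, and nonstationary demand with side information, a convex program yields base-stock levels within a factor 2 of optimal. For any family of rolling capacities and i.i.d. demand, one constant level is within a factor $\rho=1.5422\ldots$ of optimal, where $\rho^\rho=e(\rho-1)^{\rho-1}$. Both constants are best possible. Neither depends on the horizon, the windows or the demand distribution. Lastly, we show that a constant level is always exactly optimal if and only if the capacities reduce to a single window.

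## 1 Introduction

Limits on replenishment often extend over several periods. A supplier may restrict the volume shipped in any day, in any seven consecutive days and in any thirty consecutive days, and a contract may add minimum purchases. An order placed today then consumes capacity that could be needed later. Dynamic programming must track the past orders, so the dimension of its state grows with the longest window.

A small system of this kind serves as the main benchmark of Bertsimas and Villalobos Carballo (2023). Their orders satisfy

$$0\le u_t\le L,\qquad u_t+u_{t+1}\le \ell. \tag{1}$$

They learn each order as a kernel function of the covariates and the entire demand history. To assess the learned rules, they discard the first two inequalities in (1) and solve the remaining problem for at most five periods. Their benchmark raises a question about the model itself: *how much can a rule gain by remembering the past, when the past matters only through the capacities?*

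In this paper, we answer this question for arbitrary windows. We compare all nonanticipative rules with base-stock rules, which move the inventory as close to a target as the constraints allow. The target may depend on current side information, but not on the capacity already used. We find the exact worst-case ratio in two general settings, and we identify the systems in which nothing is lost.

### 1.1 Related Literature

With one capacity per period, base-stock rules are optimal (Federgruen and Zipkin 1986). Tayur (1993) and Glasserman (1997) study the optimal level through the shortfall process. Janakiraman and Muckstadt (2003) give a proof of optimality by decomposition, and Levi et al. (2008) obtain a 2-approximation for correlated demand. These results concern capacities that do not overlap in time.

Constraints on cumulative orders appear in work on supply contracts. Bassok and Anupindi (1997) solve a model with one total commitment, and Ben-Tal et al. (2005) apply affine rules to richer contracts. In the robust setting, Bertsimas et al. (2010) prove that affine rules are optimal under bounds on individual orders, and show that cumulative constraints can destroy this property. We know of no earlier constant-factor guarantee for base-stock rules under general overlapping windows.

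Several of our tools are classical. A constant base-stock rule acts as the greedy shaper of network calculus, and one of our worst cases is a leaky bucket (Le Boudec and Thiran 2001). Our main comparison uses the first-passage argument behind Lévy's maximal inequality, run backward in time. The use of a median also recalls the prophet inequality of Samuel-Cahn (1984). For a single window we apply the lemma of Karush (1959) in the manner of Clark and Scarf (1960).

The constant $\rho$ requires a coupling of three prescribed distributions, which is a problem of joint mixability (Wang and Wang 2016). We construct it from uniform stick-breaking and a two-point decomposition familiar from Skorokhod embedding (Obłój 2004).

### 1.2 Contributions

1. We prove that base-stock rules are within a factor 2 of optimal under arbitrary interval constraints, and that 2 cannot be improved. The levels solve a convex program. For bounded independent demands, polynomially many sample paths suffice to solve it.

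2. Our main result concerns rolling capacities and i.i.d. demand. The worst-case ratio between the best constant level and the optimal rule is exactly the root $\rho=1.5422\ldots$ of
$$\rho\ln\rho-(\rho-1)\ln(\rho-1)=1. \tag{2}$$

3. We solve the problem with one window by a recursion in a scalar inventory variable. This gives a lower bound under (1) for every horizon. We also prove that no other system of rolling capacities makes a constant level always optimal.

Section 2 defines the problem and Section 3 introduces the convex program. Section 4 states the guarantees and Section 5 discusses computation. The proofs are in the appendices.

## 2 Problem Setting

In period $t=1,\dots,T$, the retailer observes a covariate vector $x_t$, orders $u_t$, and then faces an integrable demand $w_t$. Unmet demand is backlogged. We write

$$U_t=u_1+\dots+u_t,\qquad W_t=w_1+\dots+w_t,\qquad w_{[s,t)}=w_s+\dots+w_{t-1}.$$

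The inventory after ordering is $y_t=U_t-W_{t-1}$. Orders, demands and inventories with index $t\le0$ are zero. Thus

$$y_t=y_s+(U_t-U_s)-w_{[s,t)},\qquad s\le t. \tag{3}$$

A decision rule chooses $u_t$ as a measurable function of the history $(x_1,w_1,\dots,w_{t-1},x_t)$. Given $h_t,b_t\ge0$, its cost is

$$J(u)=\sum_{t=1}^T\mathbb E\big[h_t(y_t-w_t)^++b_t(w_t-y_t)^+\big]. \tag{4}$$

An *interval constraint* is a deterministic upper or lower bound on a difference $U_t-U_s$. We allow any family of such constraints that defines a nonempty bounded set $\mathcal U$ of order sequences. A rule is feasible if its orders always lie in $\mathcal U$. We denote the infimum of (4) over feasible rules by $J^*$.

A system of *rolling capacities* is the special case

$$u_t\ge0,\qquad U_t-U_{t-m_i}\le\ell_i\qquad\text{for all }t\text{ and }i=1,\dots,k, \tag{5}$$

with positive integers $m_i$ and positive numbers $\ell_i$. System (1) has the two windows $(1,L)$ and $(2,\ell)$.

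## 3 A Convex Formulation for Base-Stock Rules

For $s,t\in\{0,\dots,T\}$, in either order, define

$$\sigma_{s,t}=\max_{\mathcal U}\,(U_t-U_s).$$

Given the earlier orders, the values of $U_t$ that admit a feasible continuation form the interval

$$I_t=\Big[\max_{0\le s<t}(U_s-\sigma_{t,s}),\ \min_{0\le s<t}(U_s+\sigma_{s,t})\Big] \tag{6}$$

(Lemma 1). The *base-stock rule* $u^S$ with levels $S_t=S_t(x_t)$ takes $U_t$ to be the point of $I_t$ nearest to $S_t+W_{t-1}$. Under (5), it orders up to $S_t$ or until some window is full.

The cost of this rule need not be convex in the levels. We therefore set $S_0=0$ and introduce the envelopes

$$\underline y_t=\min_{0\le s\le t}\big(S_s+\sigma_{s,t}-w_{[s,t)}\big),\qquad \overline y_t=\max_{0\le s\le t}\big(S_s-\sigma_{t,s}-w_{[s,t)}\big).$$

Lemma 1 shows that the inventory of $u^S$ lies between them. We choose the levels by minimizing

$$\Psi(S)=\sum_{t=1}^T\mathbb E\big[h_t(\overline y_t-w_t)^++b_t(w_t-\underline y_t)^+\big]. \tag{7}$$

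Since $\overline y_t$ is convex in $S$ and $\underline y_t$ is concave, this is an unconstrained convex problem. Every choice of levels gives a feasible rule.

## 4 Performance Analysis

### 4.1 Finite Horizon

We assume that the current covariate contains what the history says about the future.

**Assumption 1.** For each $t$, conditionally on $x_t$, the vector $(w_t,x_{t+1},w_{t+1},\dots,x_T,w_T)$ is independent of $(x_1,w_1,\dots,x_{t-1},w_{t-1})$.

This covers independent, Markov-modulated and autoregressive demands. Taking $x_t=x$, it also covers the model $w_t=\alpha_tx+\epsilon_t$, with independent noise, of Bertsimas and Villalobos Carballo (2023).

**Theorem 1.** *Under Assumption 1 and any interval constraints,*

$$J(u^S)\le\Psi(S)\ \text{ for all }S,\qquad\text{and}\qquad\inf_S\Psi(S)\le2J^*.$$

*For every $\varepsilon>0$, there is an instance with independent nonnegative demands and no covariates in which $J^*>0$ and every base-stock rule costs at least $(2-\varepsilon)J^*$.*

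*Proof.* See Appendices B.1 and C.1.

With only one window, nothing is lost. For a convex function $g$ with minimizer $S$, we write

$$g^\uparrow(y)=g(\max\{y,S\})-g(S),\qquad g^\downarrow(y)=g(\min\{y,S\})-g(S).$$

**Theorem 2.** *Suppose that Assumption 1 holds, that $h_t,b_t>0$, and that (5) has a single window $(m,\ell)$. Set $g_t=0$ for $t>T$, and define backward in time*

$$g_t(y)=\mathbb E\Big[h_t(y-w_t)^++b_t(w_t-y)^++g_{t+1}^\uparrow(y-w_t)+g_{t+m}^\downarrow\big(y+\ell-w_{[t,t+m)}\big)\,\Big|\,x_t\Big].$$

*Let $S_t(x_t)$ be the smallest minimizer of $g_t$. Then $u^S$ is optimal, and*

$$J^*=\mathbb E\Big[\sum_{t=1}^Tg_t(S_t)+g_1^\uparrow(0)+\sum_{t=1}^{\min\{m,T\}}g_t^\downarrow(\ell-W_{t-1})\Big]. \tag{8}$$

*Proof.* See Appendix B.2.

For $m=2$, formula (8) bounds the optimal cost under (1) from below at every horizon. It relaxes only the constraint $u_t\le L$.

### 4.2 Stationary Systems

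We now consider rolling capacities (5) without covariates. Put

$$\kappa=\min_i\frac{\ell_i}{m_i},\qquad \sigma(n)=\min\Big\{\sum_in_i\ell_i:\ n_i\in\mathbb Z_{\ge0},\ \sum_in_im_i\ge n\Big\}.$$

The function $\sigma$ is nondecreasing and subadditive, and $\sigma(n)\ge\kappa n$. For $s\le t$, we have $\sigma_{t,s}=0$ and $\sigma_{s,t}=\sigma(t-s)$. Indeed, covering an interval by windows gives $\sigma_{s,t}\le\sigma(t-s)$, and the feasible sequence $U_j=\sigma((j-s)^+)$ attains this bound.

**Assumption 2.** The demands are i.i.d. and nonnegative, with finite variance and mean less than $\kappa$.

**Assumption 3.** Period $t$ costs $G(y_t)$. The function $G\ge0$ is convex and Lipschitz, tends to infinity in both directions, and has a nonnegative minimizer.

The cost (4) with constant $h,b>0$ corresponds to

$$G(y)=\mathbb E\big[h(y-w_1)^++b(w_1-y)^+\big]. \tag{9}$$

A fixed delivery lead time is covered by replacing $w_1$ with the demand over the lead time and the current period.

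Let $J_T^*$ be the optimal cost over $T$ periods, and let $C^*=\liminf_TJ_T^*/T$. No rule has long-run average cost below $C^*$. By Lemma 2, the best constant base-stock level has average cost

$$C_{\rm BS}=\min_{S\ge0}\mathbb E\,G(S-Q),\qquad\text{where}\quad Q=\max_{n\ge0}\big(W_n-\sigma(n)\big).$$

The left side of (2) is increasing in $\rho$. It is less than 1 at $3/2$ and greater than 1 at $2$, so (2) has a unique root, which lies between these values.

**Theorem 3.** *Under Assumptions 2 and 3, every system of rolling capacities satisfies*

$$C_{\rm BS}-\min G\ \le\ \rho\,(C^*-\min G).$$

*In particular, $C_{\rm BS}\le\rho\,C^*$. For every $\varepsilon>0$, there is an instance with two-valued demand and a cost of the form (9) in which $C_{\rm BS}>(\rho-\varepsilon)C^*$.*

*Proof.* See Appendices B.3 and C.2.

The proof replaces the control problem by one inequality. Any limiting time-average law of the inventory under feasible rules is that of a variable $Y$ satisfying

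$$\mathbb P(Y\le a-v)\ \ge\ \mathbb P(Y\le a)\,\mathbb P(Q\ge v)\qquad\text{for all }a,v\in\mathbb R. \tag{10}$$

This condition is linear in the quantile functions of $Y$ and $Q$. The coupling in Lemma 4 provides the multipliers that turn it into the sharp bound.

Our last theorem is a converse to Theorem 2. We say that (5) *reduces to one window* if $\sigma(n)=\ell\lceil n/m\rceil$ for some $m$ and $\ell$. Its feasible sequences are then those of the window $(m,\ell)$.

**Theorem 4.** *A system of rolling capacities has $C_{\rm BS}=C^*$ for all demands and costs satisfying Assumptions 2 and 3 if and only if it reduces to one window.*

*Proof.* See Appendix B.4.

System (1) fails to reduce to one window exactly when $L<\ell<2L$. This includes the benchmark values $L=150$ and $\ell=200$.

## 5 Complexity Analysis

The numbers $\sigma_{s,t}$ are shortest-path distances in the graph of the constraints and can be computed in $\mathcal O(T^3)$ time. One sample path then gives a subgradient of the integrand of (7) in $\mathcal O(T^2)$ time.

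**Corollary 1.** *Suppose that the demands are independent, that there are no covariates, and that all demands and feasible orders have absolute value at most $D$. From $N$ independent sample paths, one can compute in $\mathcal O(T^3+NT^2)$ operations levels $\widehat S$ such that*

$$\mathbb E\,J(u^{\widehat S})\le2J^*+\frac{2DT^{3/2}\sum_t(h_t+b_t)}{\sqrt N}.$$

*Proof.* See Appendix B.1.

With covariates, the integrand of (7) remains convex and Lipschitz in the levels. They can therefore be sought in a reproducing kernel Hilbert space, as in Bertsimas and Villalobos Carballo (2023). The kernel for period $t$ needs only the argument $x_t$, and no penalty is needed for feasibility.

In a stationary system with cost (9), the best level is a $b/(b+h)$ quantile of $Q+w$, where $w$ is a demand independent of $Q$.

## 6 Conclusion

Overlapping capacities make the state of an inventory problem large, but the value of adapting the target to that state is bounded. The worst-case price of ignoring it is exactly 2 under general interval constraints and exactly $1.5422\ldots$ for stationary rolling capacities. There is no loss with one window.

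Our extremal instances use many windows. We have not determined the worst-case ratio for a fixed number of them. For system (1) with $L<\ell<2L$, Theorems 3 and 4 place it in $(1,\rho]$.

## References

Bassok Y, Anupindi R (1997) Analysis of supply contracts with total minimum commitment. *IIE Transactions* 29:373–381.

Ben-Tal A, Golany B, Nemirovski A, Vial JP (2005) Retailer-supplier flexible commitments contracts: a robust optimization approach. *Manufacturing & Service Operations Management* 7:248–271.

Bertsimas D, Iancu DA, Parrilo PA (2010) Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research* 35:363–394.

Bertsimas D, Villalobos Carballo K (2023) Multistage stochastic optimization via kernels. arXiv:2303.06515.

Clark AJ, Scarf H (1960) Optimal policies for a multi-echelon inventory problem. *Management Science* 6:475–490.

Dechter R, Meiri I, Pearl J (1991) Temporal constraint networks. *Artificial Intelligence* 49:61–95.

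Federgruen A, Zipkin P (1986) An inventory model with limited production capacity and uncertain demands, I and II. *Mathematics of Operations Research* 11:193–215.

Glasserman P (1997) Bounds and asymptotics for planning critical safety stocks. *Operations Research* 45:244–257.

Janakiraman G, Muckstadt JA (2003) A decomposition approach for a capacitated, single stage, production-inventory system. Technical report, Cornell University.

Karush W (1959) A theorem in convex programming. *Naval Research Logistics Quarterly* 6:245–260.

Kingman JFC (1962) Some inequalities for the queue GI/G/1. *Biometrika* 49:315–324.

Le Boudec JY, Thiran P (2001) *Network Calculus.* Springer.

Levi R, Roundy RO, Shmoys DB, Truong VA (2008) Approximation algorithms for capacitated stochastic inventory control models. *Operations Research* 56:1184–1199.

Nemirovski A, Juditsky A, Lan G, Shapiro A (2009) Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* 19:1574–1609.

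Obłój J (2004) The Skorokhod embedding problem and its offspring. *Probability Surveys* 1:321–392.

Samuel-Cahn E (1984) Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12:1213–1216.

Tayur SR (1993) Computing the optimal policy for capacitated inventory models. *Stochastic Models* 9:585–598.

Wang B, Wang R (2016) Joint mixability. *Mathematics of Operations Research* 41:808–826.

## Appendix A. Lemmas

The first assertion below is standard for difference constraints (Dechter et al. 1991).

**Lemma 1.** *If the earlier orders admit a feasible continuation, then $I_t$ is nonempty and consists of the values of $U_t$ that preserve this property. The rule $u^S$ is feasible, and its inventory satisfies $\underline y_t\le y_t\le\overline y_t$.*

*Proof.* The set $\mathcal U$ is described by the inequalities $U_t-U_s\le\sigma_{s,t}$, and $\sigma_{r,t}\le\sigma_{r,s}+\sigma_{s,t}$ for all $r,s,t$. Suppose that $U_0,\dots,U_{t-1}$ satisfy the inequalities among themselves. For $r,s<t$,

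$$U_s-U_r\le\sigma_{r,s}\le\sigma_{r,t}+\sigma_{t,s}.$$

Hence $I_t$ is nonempty. Its points are exactly those that satisfy the new inequalities involving $t$. Induction up to $T$ proves the assertions about feasibility.

We prove $y_t\ge\underline y_t$ by induction, starting from $y_0=\underline y_0=0$. It is immediate if $y_t\ge S_t$. Otherwise $U_t$ is the right endpoint of $I_t$, so for some $s<t$,

$$y_t=y_s+\sigma_{s,t}-w_{[s,t)}\ge\underline y_s+\sigma_{s,t}-w_{[s,t)}\ge\underline y_t.$$

The last step uses the triangle inequality. The upper bound is symmetric. ∎

**Lemma 2.** *Under Assumptions 2 and 3, the maximum defining $Q$ is attained almost surely and $\mathbb EQ<\infty$. The constant level $S\ge0$ has average cost $\mathbb E\,G(S-Q)$.*

*Proof.* We have $W_n-\sigma(n)\le W_n-\kappa n\to-\infty$. The maximum of a random walk with negative drift and finite variance has finite mean (Kingman 1962), so $\mathbb EQ<\infty$.

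Demands are nonnegative, so Lemma 1 gives $y_t\le S$. By (3) and feasibility, $y_t\le\underline y_t$, and hence equality holds. After reversing $w_1,\dots,w_{t-1}$, we see that $S-y_t$ has the law of

$$\max\Big\{\max_{0\le n<t}\big(W_n-\sigma(n)\big),\ S+W_{t-1}-\sigma(t)\Big\}.$$

This variable lies in $[0,S+Q]$ and converges almost surely to $Q$. Dominated convergence completes the proof. ∎

**Lemma 3.** *Under Assumptions 2 and 3, there is a random variable $Y$ that satisfies (10) and $\mathbb E\,G(Y)\le C^*$.*

*Proof.* Choose horizons $T\to\infty$ and feasible rules whose average costs tend to $C^*$, which is finite by Lemma 2. Let $Y_T$ be the inventory at an independent uniform time in $\{1,\dots,T\}$. Since $G$ tends to infinity, these variables are tight. Along a subsequence they converge in law to some $Y$, and $\mathbb E\,G(Y)\le C^*$.

Fix $a$ and $v$. Let $\pi_n$ be the probability that $n$ is the first index with $W_n-\sigma(n)\ge v$. Then $\sum_n\pi_n=\mathbb P(Q\ge v)$.

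For a given $t$, let $E_s$ be the event that $s$ is the *last* index in $\{1,\dots,t\}$ with $w_{[s,t)}-\sigma(t-s)\ge v$. These events are disjoint, and $\mathbb P(E_s)=\pi_{t-s}$ by time reversal. Moreover, $E_s$ depends only on $w_s,\dots,w_{t-1}$, so it is independent of $y_s$. On $E_s\cap\{y_s\le a\}$, equation (3) gives $y_t\le a-v$. Therefore

$$\mathbb P(y_t\le a-v)\ge\sum_{n<t}\pi_n\,\mathbb P(y_{t-n}\le a).$$

Averaging over $t$ gives, for any fixed $n_0<T$,

$$\mathbb P(Y_T\le a-v)\ge\sum_{n\le n_0}\pi_n\Big(\mathbb P(Y_T\le a)-\frac{n_0}T\Big).$$

Let $T\to\infty$, using the portmanteau theorem, and then let $n_0\to\infty$. We obtain $\mathbb P(Y\le a-v)\ge\mathbb P(Y<a)\,\mathbb P(Q\ge v)$. Applying this at $a+\delta$ and letting $\delta\downarrow0$ proves (10). ∎

**Lemma 4.** *There are random variables $V,V',R$ such that $V$ and $V'$ are uniform on $[0,1]$, $R$ is uniform on $[1-1/\rho,1]$, and $RV=V'/\rho$.*

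*Proof.* It suffices to construct standard exponential variables $X,X'$ whose difference $Z=X'-X$ has density

$$e^{-z}\quad\text{on}\quad[-\ln\rho,\,-\ln(\rho-1)]. \tag{11}$$

We can then take $V=e^{-X}$, $V'=e^{-X'}$ and $R=e^{-Z}/\rho$.

*Step 1: reduction to a random interval.* Put $\Lambda=\ln(\rho/(\rho-1))$, so that $\Lambda<\ln3$. For $0<l\le\Lambda$, define

$$\alpha(l)=1-\frac l{e^l-1},\qquad\gamma(l)=\frac l{1-e^{-l}}-1.$$

Both functions increase from zero, and $\alpha(l)+\gamma(l)=l$. Equation (2) gives $\alpha(\Lambda)=\ln\rho$ and $\gamma(\Lambda)=-\ln(\rho-1)$. Furthermore,

$$\int_{-\alpha}^{\gamma}ze^{-z}\,dz=(1-\alpha)e^\alpha-(1+\gamma)e^{-\gamma}=0. \tag{12}$$

For $Z$ with law (11), call the unique $l$ with $Z\in\{-\alpha(l),\gamma(l)\}$ its width. The width has distribution function

$$F(l)=e^{\alpha(l)}-e^{-\gamma(l)}=e^{\alpha(l)}(1-e^{-l}).$$

By (12), $Z$ has conditional mean zero given its width. Given width $l$, it therefore equals $\gamma$ with probability $\alpha/l$ and $-\alpha$ with probability $\gamma/l$.

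Now take an interval of length $l$. Shift its initial part, of length $\alpha$, to the right by $\gamma$, and shift the rest to the left by $\alpha$. This map preserves the uniform law on the interval, and its displacement has exactly the conditional law just found.

It remains to construct a standard exponential $X$ and a random interval $I$ such that $X$ is uniform on $I$ given $I$, and the length of $I$ has distribution function $F$. Applying the map to $X$ then produces $X'$.

*Step 2: a first interval.* Draw $\Gamma$ with density $te^{-t}$ on $(0,\infty)$, and draw $X$ uniformly from $[0,\Gamma]$. Then $X$ is standard exponential. Cut $[0,\Gamma]$ at the multiples of $\Lambda$, and let $I_0$ be the piece containing $X$. Given $I_0$, the point $X$ is uniform on it. On $(0,\Lambda)$, the length of $I_0$ has density

$$\sum_{n\ge0}l\,e^{-(n\Lambda+l)}=\rho\,le^{-l}.$$

Write $M(l)=\int_0^l\rho\,te^{-t}\,dt$. The length equals $\Lambda$ with the remaining probability $1-M(\Lambda)$.

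*Step 3: shrinking.* To shrink an interval, cut it at a uniform point, cut the right part at a uniform point, and continue indefinitely. Keep the piece containing $X$. Given the interval, the cuts are independent of $X$, so $X$ is conditionally uniform on the piece kept.

The ratio of the new length to the old one is uniform on $[0,1]$. To see this, condition on whether the first piece is kept. With probability $1/2$ it is, and the ratio has density $2t$. Otherwise the ratio is the product of a variable with density $2v$ and an independent copy of the ratio. The uniform law solves this recursion, since $t+\int_t^1v\cdot v^{-1}\,dv=1$. The solution is unique because the recursion contracts total variation distance by a factor $1/2$.

*Step 4: correcting the length.* Put $H(l)=(F(l)-M(l))/l$. Always shrink $I_0$ if its length is $\Lambda$. If its length is $l<\Lambda$, shrink it with probability

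$$\theta(l)=-\frac{lH'(l)}{M'(l)}=\frac{(F-lF')+(lM'-M)}{lM'}.$$

We check that $0\le\theta\le1$. Differentiation and the inequality $\sinh t\le te^{t^2/6}$ give

$$\frac{lF'}F=\Big(\frac{l/2}{\sinh(l/2)}\Big)^2\in\Big[1-\frac{l^2}{12},\,1\Big].$$

Also, $M(l)\ge\rho e^{-\Lambda}l^2/2=(\rho-1)l^2/2\ge l^2/4$. Since $F\le1$, it follows that $0\le F-lF'\le M$. Finally,

$$lM'-M=\rho\big(e^{-l}(1+l+l^2)-1\big)\ge0,$$

because $(e^l-1-l)/l^2$ is increasing and is less than 1 at $\ln3$. These inequalities give $0\le\theta\le1$.

Let $I$ be the resulting interval. Its length has density

$$(1-\theta(l))M'(l)+\int_l^\Lambda\frac{\theta(t)M'(t)}t\,dt+\frac{1-M(\Lambda)}\Lambda=M'+lH'+H=F',$$

where we used $F(\Lambda)=1$. This is the interval required in Step 1. ∎

**Lemma 5.** *Let $Y$ and an integrable $Q\ge0$ satisfy (10). If $a,d,S\in\mathbb R$ and $\mathbb P(Q>S-d)\le p\le\mathbb P(Q\ge S-d)$, then*

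$$p(S-a)+\mathbb E(d-S+Q)^+\le\rho\,\big[p\,\mathbb E(Y-a)^++\mathbb E(d-Y)^+\big].$$

*Proof.* If $p=0$, the left side is zero. Suppose that $p>0$. For $r\in(0,1)$, define the quantiles

$$y(r)=\inf\{z:\mathbb P(Y\le z)\ge r\},\qquad q(r)=\sup\{z:\mathbb P(Q\ge z)\ge r\}.$$

By (10), $\mathbb P(Y\le y(r)-q(s))\ge rs$. Hence $q(s)\le y(r)-y(rs)$. Substituting $r=R$ and $s=pV$ from Lemma 4 gives

$$q(pV)-a+d\le\big(y(R)-a\big)^++\big(d-y(pV'/\rho)\big)^+.$$

The densities of $R$ and $pV'/\rho$ on $(0,1)$ are bounded by $\rho$ and $\rho/p$, respectively. Taking expectations and multiplying by $p$, we find

$$\int_0^pq(s)\,ds-p(a-d)\le\rho\,\big[p\,\mathbb E(Y-a)^++\mathbb E(d-Y)^+\big].$$

By the choice of $p$, the integral equals $p(S-d)+\mathbb E(Q-S+d)^+$. ∎

## Appendix B. Main Theorems

### B.1 Upper Bounds in Theorem 1 and Corollary 1

Lemma 1 gives $J(u^S)\le\Psi(S)$. Now let $u$ be any feasible rule, with inventories $y_t$. Take $S_t(x_t)$ to be the smallest conditional median of $y_t$ given $x_t$, and form the envelopes with these levels.

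Fix $t$ and $v\ge0$. Let $E_s$ be the event that $s$ is the last index in $\{0,\dots,t\}$ with

$$w_t-\big(S_s+\sigma_{s,t}-w_{[s,t)}\big)>v.$$

These events partition $\{w_t-\underline y_t>v\}$. For $s\ge1$, the event $E_s$ is determined by $(x_s,w_s,\dots,x_t,w_t)$. Assumption 1 therefore gives

$$\mathbb P(E_s,\ y_s\le S_s)=\mathbb E\big[\mathbb P(E_s\mid x_s)\,\mathbb P(y_s\le S_s\mid x_s)\big]\ge\tfrac12\mathbb P(E_s).$$

The same bound holds for $s=0$, since $y_0=S_0$. On $E_s\cap\{y_s\le S_s\}$, feasibility and (3) imply $w_t-y_t>v$. Summing over $s$ yields

$$\mathbb P(w_t-\underline y_t>v)\le2\,\mathbb P(w_t-y_t>v).$$

The symmetric argument, using $y_s\ge S_s$ and $U_t-U_s\ge-\sigma_{t,s}$, yields

$$\mathbb P(\overline y_t-w_t>v)\le2\,\mathbb P(y_t-w_t>v).$$

Integrating over $v$ and summing with weights $b_t$ and $h_t$ proves $\Psi(S)\le2J(u)$. Taking the infimum over $u$ proves the upper bound in Theorem 1.

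Under the hypotheses of Corollary 1, the medians satisfy $|S_t|\le2DT$. They thus lie in the Euclidean ball of radius $r=2DT^{3/2}$ about zero. The integrand of (7) is Lipschitz with constant $K=\sum_t(h_t+b_t)$. Projected stochastic subgradient descent on this ball, started at zero with step $r/(K\sqrt N)$, has an average iterate with expected error at most $rK/\sqrt N$ (Nemirovski et al. 2009). This proves the corollary. ∎

### B.2 Proof of Theorem 2

By backward induction, each $g_t$ is nonnegative, convex and Lipschitz with a deterministic constant, and $\mathbb E\,g_t(0)<\infty$. It tends to infinity in both directions because $h_t,b_t>0$. Hence $S_t$ is well defined.

The feasible values of $y_t$ form the interval with endpoints

$$a_t=y_{t-1}-w_{t-1},\qquad a'_t=y_{t-m}+\ell-w_{[t-m,t)}.$$

Since $g_t=g_t(S_t)+g_t^\uparrow+g_t^\downarrow$, monotonicity gives Karush's inequality

$$g_t(y_t)\ge g_t(S_t)+g_t^\uparrow(a_t)+g_t^\downarrow(a'_t). \tag{13}$$

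Equality holds when $y_t$ is the point of $[a_t,a_t']$ nearest to $S_t$. On the other hand, Assumption 1 and the definition of $g_t$ show that every feasible rule satisfies

$$\sum_{t=1}^T\mathbb E\,g_t(y_t)=J(u)+\sum_{t=2}^T\mathbb E\,g_t^\uparrow(a_t)+\sum_{t=m+1}^T\mathbb E\,g_t^\downarrow(a_t').$$

Insert (13) and cancel the common terms. Since $a_1=0$ and $a_t'=\ell-W_{t-1}$ for $t\le m$, we find that $J(u)$ is at least the right side of (8). Equality holds for $u^S$. ∎

### B.3 Upper Bound in Theorem 3

Subtracting a constant, assume that $\min G=0$. Then $G=G^\uparrow+G^\downarrow$, and

$$G^\downarrow(y)=\int(z-y)^+\,\mu(dz)$$

for a finite nonnegative measure $\mu$. Since $Q\ge0$,

$$\mathbb E\,G(S-Q)\le\Phi(S):=G^\uparrow(S)+\mathbb E\,G^\downarrow(S-Q).$$

The convex function $\Phi$ is nonincreasing to the left of a minimizer of $G$, and it tends to infinity as $S\to\infty$. It therefore has a minimizer $S\ge0$.

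The condition $0\in\partial\Phi(S)$ provides $\eta\in\partial G^\uparrow(S)$ and $\vartheta\in[0,1]$ such that

$$\eta=\int p_z\,\mu(dz),\qquad p_z=\mathbb P(Q>S-z)+\vartheta\,\mathbb P(Q=S-z).$$

Choose $a$ with $G^\uparrow(S)=\eta(S-a)$. This is possible even if $\eta=0$, since $G^\uparrow(S)=0$ in that case. Convexity and nonnegativity give $G^\uparrow(y)\ge\eta(y-a)^+$ for all $y$.

Take $Y$ from Lemma 3. Apply Lemma 5 with $d=z$ and $p=p_z$, and integrate against $\mu$. We obtain

$$C_{\rm BS}\le\Phi(S)\le\rho\,\big[\eta\,\mathbb E(Y-a)^++\mathbb E\,G^\downarrow(Y)\big]\le\rho\,\mathbb E\,G(Y)\le\rho\,C^*.\qquad∎$$

### B.4 Proof of Theorem 4

**One window.** Let the window be $(m,\ell)$. Since demands are nonnegative, $Q$ is the maximum of a random walk with step $\Delta=W_m-\ell$, whose mean is negative. Thus $Q$ has the law of $(Q+\Delta)^+$ when $\Delta$ is independent of $Q$.

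Put $C(y)=\mathbb E\,G(y-Q)$, and let $S\ge0$ minimize $C$. We verify optimality with a stationary version of the functions in Theorem 2. Let $\Sigma_n$ denote the random walk, and put $Q_n=\max_{0\le j\le n}\Sigma_j$. Let $\tau=\min\{n\ge1:\Sigma_n\le0\}$, which has finite mean. By regeneration of the reflected walk, every bounded measurable $f$ satisfies

$$\mathbb E\sum_{n<\tau}f(\Sigma_n)=\mathbb E\tau\;\mathbb E f(Q). \tag{14}$$

Choose a bounded nondecreasing selection $G'\in\partial G$ with $\mathbb E\,G'(S-Q)=0$. A fixed convex combination of the two one-sided derivatives does this. For $q\ge0$, let $\tau_q=\min\{n\ge1:q+\Sigma_n\le0\}$, and define

$$\lambda(q)=-\mathbb E\sum_{n<\tau_q}G'(S-q-\Sigma_n).$$

By (14), $\lambda(0)=0$. Conditioning on the first step gives

$$\lambda(q)=-G'(S-q)+\mathbb E\,\lambda\big((q+\Delta)^+\big). \tag{15}$$

Split the sum defining $\lambda(q)$ at the weak descending ladder times of the walk. Each piece starts at some height $q'\ge0$. By (14), its conditional mean contribution is $-\mathbb E\tau\,\mathbb E\,G'(S-q'-Q)\ge0$. The expected number of pieces is $\mathcal O(1+q)$ by the elementary renewal theorem. Hence $0\le\lambda(q)\le\mathcal O(1+q)$.

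Take any feasible rule and any $r\in\{1,\dots,m\}$. Consider the periods $t_j=r+jm\le T$, for $j=0,\dots,n$. Define

$$q_0=0,\qquad q_{j+1}=\big(q_j+w_{[t_j,t_{j+1})}-\ell\big)^+,\qquad e_j=y_{t_j}-S+q_j.$$

Then $q_j$ has the law of $Q_j$. If $q_{j+1}>0$, feasibility gives $e_{j+1}\le e_j$. Therefore $\lambda(q_{j+1})(e_j-e_{j+1})\ge0$. By convexity, (15) and independence,

$$\sum_{j=0}^n\mathbb E\big[G(y_{t_j})-G(S-q_j)\big]\ge\sum_{j=0}^n\mathbb E\big[(\lambda(q_{j+1})-\lambda(q_j))e_j\big]\ge\mathbb E\big[\lambda(q_{n+1})e_n\big].$$

To control the last term, stop the sum at the last $j\le n+1$ with $q_j=0$ in the following nonanticipative way. Fix $\delta\in(0,1)$. Extend the rule beyond $T$ by zero orders, and let $\nu$ be the first $j\ge(1-\delta)n$ with $q_j=0$. The event $\{j<\nu\}$ is known in period $t_j$, so the same calculation applies to the sum over $j<\nu$. Its boundary term is now zero:

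$$\mathbb E\sum_{j<\nu}G(y_{t_j})\ge\mathbb E\sum_{j<\nu}G(S-q_j). \tag{16}$$

Here all sums are integrable. Indeed, $\mathbb E\tau^2<\infty$ because $\Delta$ has finite variance. Also, $e_j$ is at most $\mathcal O(1+j)$ and at least $-\mathcal O(1)-W_{t_j-1}$, and $\lambda$ enters only through bounded conditional increments and nonnegative terms.

The cost of the added periods in (16) is $o(n)$. They occur only if a regeneration cycle of $(q_j)$ covers $[(1-\delta)n,n]$. If $O=(\nu-n)^+$, the renewal decomposition gives

$$\mathbb P(O>k)\le\sum_{i\ge\delta n+k-1}\mathbb P(\tau>i).$$

This estimate is sufficient for bounded demands, for which $\tau$ has exponential tails and $|y_{t_j}|=\mathcal O(1+j)$. Dividing (16) by $n$, summing over $r$, and letting $n\to\infty$ and then $\delta\downarrow0$ proves $C^*\ge C(S)$ for bounded demands.

For unbounded demands we use only this bounded case. Replace $w_t$ by $w_t^K=\min\{w_t,K\}$, and let $E_t=\sum_{s\le t}(w_s-w_s^K)$. Given a rule for the original demands, a retailer facing $w^K$ can simulate the excesses and order

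$$U_t^K=\max_{0\le s\le t}(U_s-E_{s-1}).$$

These orders lie in $[0,u_t]$, so they are feasible. They can leave additional stock, which we remove by noting that the argument above never used $u_t\ge0$ before period $T$, except to bound $|y_t|$. We may thus use instead the orders $U_t^K=\max\{U_t-E_{t-1},0\}$. They satisfy the window constraint and $0\le U_t^K\le\sigma(t)$. Their inventory is $\max\{y_t,-W^K_{t-1}\}$, whose cost is at most $G(y_t)$ because $G$ is nonincreasing on $(-\infty,0]$. Conditioning on the simulation randomness, the bounded case gives

$$C^*\ge\min_S\mathbb E\,G(S-Q^K).$$

As $K\to\infty$, $Q^K\uparrow Q$ in $L^1$. Since $G$ is Lipschitz, $C^*\ge C_{\rm BS}$.

**Other systems.** Suppose that the system does not reduce to one window. Take exponential demands with mean below $\kappa$, and for this argument extend them to an i.i.d. sequence indexed by all integers. Put

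$$X_{s,t}=w_{[s,t)}-\sigma(t-s),\qquad Q_t=\max_{s\le t}X_{s,t}.$$

Almost surely, this maximum has a unique maximizer $\tau_t$.

Call $(w_{s-1},w_{s-2},\dots)$ the past at $s$. Let $A_n$ be the set of sequences $\omega$ satisfying

$$\omega_1+\dots+\omega_i<\sigma(n+i)-\sigma(n)\qquad\text{for all }i\ge1.$$

The event $\tau_t=t-n$ requires two independent conditions. The past at $t-n$ must lie in $A_n$, and $X_{t-n,t}$ must exceed every $X_{s,t}$ with $t-n<s\le t$. Let $p_n>0$ be the probability of the second condition. Then $p_0=1$ and $\sum_np_n\mathbb P(A_n)=1$. By subadditivity, $A_n\subseteq A_0$.

Let $\mathcal N=\{n\ge1:\sigma(n+1)>\sigma(n)\}$. For other positive $n$, the event $A_n$ is null. Every finite intersection of the $A_n$ with $n\in\mathcal N$ has positive probability. Indeed, their boundaries are positive and are at least $\kappa i$ minus a constant. It suffices to make a long initial block of demands small and to require the subsequent partial sums to stay below $\kappa i$.

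Put $m=\min\mathcal N$. If $\sigma(m+i)=\sigma(m)+\sigma(i)$ for all $i$, the system would reduce to one window. Hence $\sigma(m+i)-\sigma(m)<\sigma(i)$ for some $i$. Repeat the preceding construction with $\omega_i$ strictly between these two numbers. This shows that $\mathbb P(A_0\setminus A_m)>0$. Consequently, some finite $\mathcal N_0\subset\mathcal N$ satisfies

$$\mathbb P(A_0)\sum_{n\in\mathcal N_0}p_n>\sum_{n\in\mathcal N}p_n\mathbb P(A_n)=1-\mathbb P(A_0). \tag{17}$$

Set $A=\bigcap_{n\in\mathcal N_0}A_n$, $b=\mathbb P(A_0)=\mathbb P(Q=0)$ and $h=1-b$. Take $G(y)=hy^++b(-y)^+$. The right derivative of $\mathbb E\,G(S-Q)$ at zero vanishes, so $C_{\rm BS}=\mathbb E\,G(-Q)$.

Let $\chi_s$ indicate that the past at $s$ lies in $A$. For $\varepsilon>0$, define the stationary nonanticipative processes

$$\xi_t=\max_{s\le t}\big(\varepsilon\chi_s-w_{[s,t)}\big),\qquad y_t^\varepsilon=\min_{s\le t}(\xi_s-X_{s,t}).$$

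Since $\xi_t\ge\xi_{t-1}-w_{t-1}$, comparing terms with the same lag gives $y_t^\varepsilon\ge y_{t-1}^\varepsilon-w_{t-1}$. Subadditivity gives $y_t^\varepsilon\le y_s^\varepsilon-X_{s,t}$. The corresponding orders are therefore nonnegative and respect all windows.

We have $0\le\xi_s\le\varepsilon$, and $\xi_s=\varepsilon\chi_s$ whenever $w_{s-1}>\varepsilon$. Thus $|y_t^\varepsilon+Q_t|\le\varepsilon$, and almost surely $y_t^\varepsilon=-Q_t+\varepsilon\chi_{\tau_t}$ for all small $\varepsilon$. Dominated convergence and (17) yield

$$\frac d{d\varepsilon}\mathbb E\,G(y_t^\varepsilon)\Big|_{0+}=h\,\mathbb P(A)-b\sum_{n\ge1}p_n\mathbb P(A\cap A_n)\le\mathbb P(A)\Big(h-b\sum_{n\in\mathcal N_0}p_n\Big)<0.$$

Fix $\varepsilon$ with $\mathbb E\,G(y_t^\varepsilon)<C_{\rm BS}$. To start from zero inventory, simulate the demands before period 1, conditioned on the positive-probability event $\iota:=y_0^\varepsilon-w_0\le0$. If $U_t^\varepsilon$ are the stationary cumulative orders from period 1, use $U_t=(U_t^\varepsilon+\iota)^+$.

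This rule is feasible. Its inventory differs from $y_t^\varepsilon$ by at most $|\iota|$, and the difference eventually vanishes. By the $L^1$ ergodic theorem, its average cost is $\mathbb E\,G(y_t^\varepsilon)$. Randomization cannot improve on $J_T^*$, so $C^*<C_{\rm BS}$. ∎

## Appendix C. Worst-Case Instances

### C.1 Sharpness in Theorem 1

Let $T=n+2$ and $B=6n$. Take independent demands, with $w_1,\dots,w_n$ uniform on $\{-1,1\}$, $w_{n+1}$ uniform on $\{-B,B\}$, and $w_T=0$. Set $h_T=b_T=1$ and all other costs to zero. The constraints are

$$|U_T-U_s|\le B,\qquad0\le s<T.$$

All feasible orders lie in $[-2B,2B]$. Adding $2B$ to every demand and order therefore gives an equivalent instance in which both are nonnegative.

One feasible rule orders nothing before $T$ and then takes $U_T$ nearest to $W_{n+1}$ in $[-B,B]$. Hence $J^*\le\mathbb E\,W_n^+$. Conditioning on $w_{n+1}$ shows that every feasible rule satisfies

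$$J(u)\ge\tfrac12\mathbb E\Big(W_n-\min_{0\le s<T}U_s\Big)^++\tfrac12\mathbb E\Big(\max_{0\le s<T}U_s-W_n\Big)^+. \tag{18}$$

Since $U_0=0$, this gives $J^*=\mathbb E\,W_n^+$.

Consider a base-stock rule. As long as the earlier cumulative orders lie in $[-B,B]$, the interval $I_s$, $s<T$, contains $[-B,B]$.

Suppose that some $s<T$ has $|S_s|>3n$. At the first such $s$, we have $|U_s|\ge2n$ on every path. Then (18) is at least $n$.

Otherwise, $U_s=S_s+W_{s-1}$ for all $1\le s<T$. After this substitution, the right side of (18) is convex in $S$. It is also unchanged by $S\mapsto-S$, because the demands are symmetric. It is therefore at least its value at $S=0$, which is $\mathbb E\max_{0\le j\le n}W_j\le n$.

In both cases, the reflection principle gives

$$J(u^S)\ge\mathbb E\max_{0\le j\le n}W_j=2\,\mathbb E\,W_n^+-\mathbb P(W_n\ge1)\ge2J^*-1.$$

Since $J^*\to\infty$ with $n$, the factor 2 is sharp. ∎

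### C.2 Sharpness in Theorem 3

Put $\beta=1/(\rho-1)$ and $a=\ln(1+\beta)$. Fix $d>0$, and use the cost (9) with $h=1$ and $b=\beta e^d$. For a large $\nu$, let the demand take the values 0 and 2, with

$$\frac{\mathbb P(w_t=2)}{\mathbb P(w_t=0)}=e^{-1/\nu}.$$

Set $A=\lfloor a\nu\rfloor$ and $B=\lfloor d\nu\rfloor$. Use the windows $(m,B+m)$ for $m=1,\dots,K$. Assumption 2 holds because $\mathbb Ew_t<1<\kappa$.

The variable $Z=\max_n(W_n-n)$ satisfies $\mathbb P(Z\ge j)=e^{-j/\nu}$. It thus has the law of $\lfloor\nu X\rfloor$ for a standard exponential $X$. Moreover, $G(y)=y^++b(-y)^++\mathcal O(1)$ uniformly in $y$. Here and below, the constants may depend on $d$ but not on $\nu$.

*Base-stock cost.* We have $\sigma(n)\ge B+n$ for $n\ge1$, with equality for $n\le K$. Hence $Q\uparrow(Z-B)^+$ as $K\to\infty$. Using $y^++b(-y)^+=y+(1+b)(-y)^+$ and writing the level as $\nu s$, we obtain

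$$\begin{aligned}\lim_{K\to\infty}C_{\rm BS}&=\nu\min_{s\ge0}\big[s-e^{-d}+(1+b)e^{-d-s}\big]+\mathcal O(1)\\&\ge\nu\,(1+\ln\beta-e^{-d})-\mathcal O(1).\end{aligned} \tag{19}$$

*A better rule.* Define $Z_1=A$ and $Z_{t+1}=(Z_t+w_t-1)^+$. Keep the inventory at $y_t=\phi(Z_t)$, where

$$\phi(z)=(A-z)^+-(z-A-B)^+.$$

The first order is zero. The later orders $u_{t+1}=\phi(Z_{t+1})-\phi(Z_t)+w_t$ are nonnegative, because $\phi$ is nonincreasing and 1-Lipschitz and $Z_{t+1}-Z_t\le w_t$. With $\psi(z)=\min\{(z-A)^+,B\}$, we can also write

$$u_{t+1}=\min\{1,Z_t+w_t\}+\psi(Z_{t+1})-\psi(Z_t).$$

Any $m$ consecutive orders therefore sum to at most $m+B$. The rule is feasible for every $K$.

The chain $Z_t$ converges in law to $Z$ and is stochastically dominated by $A+Z$. Consequently,

$$C^*\le\mathbb E\,G(\phi(Z))=\nu\big[a-1+(1+\beta)e^{-a}\big]+\mathcal O(1)=\nu\ln(1+\beta)+\mathcal O(1). \tag{20}$$

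Divide (19) by (20), and let $K$, then $\nu$, then $d$ tend to infinity. The supremum of $C_{\rm BS}/C^*$ over these instances is at least

$$\frac{1+\ln\beta}{\ln(1+\beta)}=\frac{1-\ln(\rho-1)}{\ln\rho-\ln(\rho-1)}=\rho,$$

where the last equality is (2). ∎
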